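\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}

\title{Exact Linear Programs for Stochastic Action Sets:\\
Compact Formulations and an Unconditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an MDP with stochastic action sets, each visit to a state offers a random subset of the $m$ actions. Boutilier et al.\ asked for a polynomial-size linear program (LP) for this model, and for methods that extend from independent availability to graphical models. We study both questions for LPs whose constraint matrix does not depend on the rewards. Under independence, $O(m^2)$ inequalities per state suffice. Our main result is an explicit two-layer Bayes net under which planning takes polynomial time, yet every exact LP needs at least $2^{m^{1/25}}$ inequalities. The bound uses no complexity assumption and allows arbitrary real coefficients. We deduce that a minor-closed family of graphical models, with a fixed domain size of at least four and hard constraints allowed, has polynomial-size exact LPs if and only if it has bounded treewidth. The proof is a general theorem that turns Sherali--Adams degree bounds into LP size bounds, with no condition on the margin the LP must certify. It also gives the bound $2^{m^{1/25}}$ for monotone LPs computing a polynomial-time Boolean function of $m$ bits.
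\end{abstract}

\section{Introduction}

Many sequential decision problems do not give the agent the same choices each time a state recurs. An ad can be served only while its campaign has budget, and a recommender can show only the items that an upstream system has proposed. Boutilier et al.~\cite{sas} model such problems as \emph{MDPs with stochastic action sets (SAS-MDPs)}. They show that an optimal policy is a decision list, which ranks the actions at each state and takes the first available one. They also give polynomial-time algorithms when actions are available independently.

One basic tool did not carry over. An ordinary MDP is a small linear program (LP), and this is the usual starting point for constrained planning and approximate linear programming. The LP of~\cite{sas} has a constraint for every ordering of the actions. Its authors ask for a formulation of polynomial size. They also ask for algorithms that handle availability described by a graphical model, since actions that share a budget or a supplier are correlated.

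It is natural to hope that a small LP exists whenever the availability probabilities are easy to compute, because all that remains of a Bellman backup is a sort. We show that this is false. For LPs whose constraint matrix does not depend on the rewards, we:
\begin{enumerate}
\item[(a)] give an exact LP of size $O(nm^2)$ for $n$ states and $m$ independently available actions, and one of polynomial size for graphical models of bounded treewidth and domain size;
\item[(b)] construct a two-layer Bayes net for which planning takes polynomial time but every exact LP has size at least $2^{m^{1/25}}$, and show that a bound of $2^{m^{\Omega(1)}}$ persists even when every $m^{0.99}$ actions are independent;
\item[(c)] deduce that, among minor-closed families of graphical models with a fixed domain size of at least four and hard constraints allowed, bounded treewidth is necessary and sufficient for polynomial-size exact LPs.
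\end{enumerate}

The main result is (b). The difficulty is that every availability distribution is close to an easy one. Replacing it by a sample gives an LP of size $\mathrm{poly}(m,1/\varepsilon)$ with additive error $\varepsilon$ per backup, for bounded Q-values. A lower bound must therefore detect errors far smaller than the reciprocal of the size it rules out.

We prove a lifting theorem in which the size of the error plays no role. In our example, a small LP that gives valid upper bounds on the value cannot even certify all cases in which the optimal expected loss is nonzero. The same theorem gives a superpolynomial lower bound for monotone LPs, a problem left open by Oliveira and Pudl\'ak~\cite{op} and by Hrube\v{s}~\cite{hrubes}. Our lower bounds concern linear programs only, and they do not rule out additive approximation.

\section{MDPs with Correlated Action Sets}

We begin with the model and the class of LPs under study, followed by a small example.

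\subsection{The Model and Its Linear Programs}
\label{sec:model}

An SAS-MDP has $n$ states, a set $B$ of $m$ actions, transition probabilities $p^k_{s,s'}$, rewards $r^k_s$ and a discount $\gamma<1$. At each visit to $s$, a nonempty set $A\subseteq B$ is drawn afresh from an \emph{availability distribution} $P_s$. The agent sees $A$ and chooses an action in it. For $Q\in\R^B$, define the \emph{backup}
\[
L_s(Q)=\E_{A\sim P_s}\max_{k\in A}Q_k .
\]
The optimal value function minimizes $\sum_s v_s$ subject to
\begin{equation}
\label{eq:bellman}
v_s\ge L_s(Q_s),\qquad Q_{s,k}=r^k_s+\gamma\sum_{s'}p^k_{s,s'}v_{s'}
\end{equation}
(see~\cite{sas}). Only the first constraint is nonlinear. We fix a state and drop the subscript.

A \emph{program of size $R$} is a polyhedron in variables $(v,Q,\zeta)$ defined by $R$ linear inequalities and any number of linear equations. The number of auxiliary variables $\zeta$ is unrestricted. The coefficients are arbitrary reals and may depend on the availability distribution in any way. A program
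\begin{itemize}
\item is \emph{sound} if all its points satisfy $v\ge L(Q)$;
\item is \emph{exact} if it is sound and, for every $Q$, has a point with $v=L(Q)$;
\item \emph{detects loss} if, for every $Q\in\{-1,0\}^B$ with $L(Q)<0$, it has a point with $v<0$.
\end{itemize}
An exact program detects loss. So does a program that approximates the loss $-L(Q)$ within any finite factor.

Substituting exact programs into~\eqref{eq:bellman} gives an LP for the SAS-MDP. Conversely, a one-state SAS-MDP has optimal value $L(r)/(1-\gamma)$. Suppose a minimization LP has this value for all reward vectors $r$, which enter affinely and only on its right-hand side. Setting $Q=r$, and setting $v$ to $1-\gamma$ times the objective, gives an exact program of the same size. By LP duality, this also covers occupancy formulations, in which rewards enter only the objective. Some restriction of this kind is needed, since an LP that depends freely on the rewards can have the answer built in.

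\subsection{Example}

Let two fair coins govern three actions. Action 1 is available if the first coin shows heads, action 2 if the second does, and action 3 if the coins agree. Give these actions reward $0$, and add a fallback that is always available and has reward $-1$.

Any two of the three actions are independent. If all three were, the expected loss would be $1/8$ per step. The true loss is zero, because the conditions that make them unavailable (tails, tails, and disagreement) are inconsistent. Thus whether any loss occurs can depend on the consistency of a system of parity equations. Gaussian elimination decides this quickly, and we will show that a small LP cannot.

\subsection{Related Work}

Work on SAS-MDPs since~\cite{sas} includes policy gradient methods~\cite{chandak} and robust planning under independent availability~\cite{options}. Our upper bound adapts the token-passing construction that Alaei et al.~\cite{alaei} devised for auctions with independent bidders. The dichotomy in (c) resembles a conditional hardness result for inference~\cite{csh}. Ours is unconditional, and its hard instances have easy inference.

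The study of LP size through nonnegative matrix factorizations is due to Yannakakis~\cite{yann}, and has led to exponential bounds for many polytopes~\cite{fiorini,matching,gjw}. The polytope behind a backup is the polymatroid base polytope of the coverage function $X\mapsto\Pr(A\cap X\ne\emptyset)$. For matroid rank functions, large LP size was shown by counting~\cite{counting} and recently for an explicit family~\cite{bounded}. We know of no published superpolynomial bound for an explicit coverage function. Its slack matrix is an average, over $A$, of sums of at most $m$ Boolean rank-one matrices. The usual hyperplane separation bound~\cite{matching} measures the total weight of such a decomposition, so it gives at most $m$ for the weight here.

Lifting from Sherali--Adams degree to LP size was introduced in~\cite{clrs} and strengthened in~\cite{kmr}; see~\cite{kl} for recent semidefinite results. The LP theorems need a margin between the true value and the value of the relaxation. Without a margin, one arrives at the monotone LPs of~\cite{op,hrubes}. These simulate both monotone circuits and monotone span programs over the reals, two models with separate lifting theorems~\cite{ggks,pr}.

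Our proof draws on both lines. The composition with an address gadget is standard there. Lemma~\ref{lem:dense} is the blockwise-density argument of~\cite{glmwz}, and Lemma~\ref{lem:flat} is a Fourier decay estimate of the kind used in~\cite{kmr}. The dimension count in Lemma~\ref{lem:truncate} is suggested by Razborov's rank method as used by Pitassi and Robere~\cite{pr}. The new steps are the simultaneous reweighting in Lemma~\ref{lem:reweight} and the use of that dimension count to obtain weights close to one. Together they remove the error terms from the lifting argument.

\section{Linear Programming with Bounded Memory}
\label{sec:upper}

Say that an availability distribution has \emph{memory $W$} if, for some numbering of the actions, there is a Markov chain $h_1,\dots,h_m$ with at most $W$ values per step such that $h_j$ determines whether action $j$ is available. The chain need not be homogeneous. Independent availability has memory $2$, and a mixture of $c$ product distributions has memory $2c$.

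Imagine inspecting the actions in order while holding at most one of them. Let $i=0$ mean that nothing is held, and put $Q_0=0$. If we hold $i$ and see $h_j=h$, the next held action is chosen from
\[
O_j(i,h)=
\begin{cases}
\{i,j\}\setminus\{0\}&\text{if $j$ is available under $h$,}\\
\{i\}&\text{otherwise.}
\end{cases}
\]
Introduce variables $U_j(i,h)$ for $0\le i<j\le m$ and each value $h$ of positive probability. The constraints are
\begin{align*}
v&\ge\sum_h\Pr(h_1=h)\,U_1(0,h),\\
U_j(i,h)&\ge\sum_{h'}\Pr(h_{j+1}=h'\mid h_j=h)\,U_{j+1}(i',h')
 &&(j<m,\ i'\in O_j(i,h)),\\
U_m(i,h)&\ge Q_{i'}&&(i'\in O_m(i,h)).
\end{align*}

\begin{theorem}
\label{thm:upper}
A distribution with memory $W$ has an exact program of size at most $Wm(m+1)+1$. In particular, an SAS-MDP with independent availability has an LP of size $O(nm^2)$.
\end{theorem}

\begin{proof}
There are at most $Wm(m+1)/2$ variables $U_j(i,h)$, each with at most two constraints. By backward induction, the least feasible $v$ is the best expected Q-value of the action held at the end. Since $A\ne\emptyset$, every selection rule ends with an available action, so this is at most $L(Q)$. The rule that always keeps the better of two actions ends with the best available one, and attains $L(Q)$.
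\end{proof}

\section{Linear Programming under Parity Correlations}
\label{sec:lower}

We now build availability distributions from unsatisfiable constraint systems, and relate their LP size to the local consistency of the system.

\subsection{The Construction}

Let $\Phi$ be an unsatisfiable system of constraints on $z\in\{\pm1\}^N$. A \emph{pseudo-expectation of degree $D$} for $\Phi$ is a linear functional $\pE$ on multilinear polynomials of degree at most $D$ such that:
\begin{itemize}
\item $\pE 1=1$;
\item $\pE f\ge0$ for every nonnegative function $f$ of at most $D$ variables;
\item $\pE\,\ind[C\text{ is violated}]=0$ for every constraint $C$ of $\Phi$.
\end{itemize}
This is a feasible point of the degree-$D$ Sherali--Adams relaxation.

Put $K=N^8$. The hidden state of our model is a uniformly random array $y\in\{\pm1\}^{N\times K}$, which holds $K$ candidate values for each variable. An \emph{address} $a\in\Omega=[K]^N$ selects the assignment $z_i=y_{i,a_i}$. A \emph{partial address} $\alpha\in[K]^I$ has \emph{width} $|I|$ and defines the \emph{cell} $[\alpha]=\{a:a_I=\alpha\}$.

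The action set $B_\Phi$ consists of the pairs $k=(C,\alpha)$, where $C$ is a constraint and $\alpha$ is a partial address on the variables of $C$. The available set $A(y)$ consists of the pairs whose selected values violate $C$. For an address $a$, let
\[
X(a)=\{(C,\alpha)\in B_\Phi: a\in[\alpha]\}.
\]
Because $\Phi$ is unsatisfiable, $X(a)$ contains an available action for every $y$.

The following lifting theorem is proved in Section~\ref{sec:lifting}. It places no bound on any coefficient, and $\varepsilon$ may be arbitrarily small.

\begin{theorem}
\label{thm:lifting}
Let $N\ge2^{12}$ and let $w$ be an integer with $1\le w\le N/6$. Suppose that each constraint of $\Phi$ involves at most $w$ variables, and that $\Phi$ has a pseudo-expectation of degree $6w$. Let $g_1,\dots,g_R:\Omega\to\R_{\ge0}$. For each action $k=(C,\alpha)$, let $x_k:\Omega\to\R$ vanish outside $[\alpha]$. Suppose that for every $y$ there are numbers $\varepsilon>0$, $u_j\ge0$ and $\lambda_k\in\R$ with
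\begin{equation}
\label{eq:identity}
\sum_{k\in A(y)}\lambda_kx_k(a)=\varepsilon+\sum_{j=1}^Ru_jg_j(a)
\qquad\text{for all }a\in\Omega .
\end{equation}
Then $R+|B_\Phi|\ge N^{4w}/2$.
\end{theorem}

We apply it to Tseitin systems. Fix an explicit family of $3$-regular graphs with edge expansion at least a constant $\eta>0$, in which consecutive sizes have bounded ratio~\cite{hlw}. Take a member with $N$ edges and $\nu=2N/3$ vertices, and choose signs $c_u$ on the vertices with product $-1$. Write $\partial U$ for the set of edges leaving $U$, and $z_T=\prod_{i\in T}z_i$. The system has one constraint $z_{\partial\{u\}}=c_u$ per vertex. Multiplying all of them shows that it is unsatisfiable. The next fact follows from work of Grigoriev~\cite{grigoriev}; we include the short proof.

\begin{lemma}
\label{lem:tseitin}
For large $N$, the Tseitin system has a pseudo-expectation of degree $D=\lfloor\eta\nu/4\rfloor$.
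\end{lemma}

\begin{proof}
For $|T|\le D$, set $\pE z_T=\prod_{u\in U}c_u$ if $T=\partial U$ for some $U$ with $|U|\le\nu/2$, and $\pE z_T=0$ otherwise. By expansion, such a $U$ has size at most $\nu/4$ and is unique. Fix a set $I$ of at most $D$ edges. The sets $U$ with $|U|\le\nu/2$ and $\partial U\subseteq I$ are then closed under symmetric difference, so their equations $z_{\partial U}=\prod_{u\in U}c_u$ are consistent. On functions of $z_I$, the functional $\pE$ is the uniform average over the solutions of these equations. This gives nonnegativity, and $I=\partial\{u\}$ gives the constraint at $u$.
\end{proof}

\subsection{The Complexity of Linear Programming}

\begin{theorem}
\label{thm:main}
For infinitely many $N$ and every integer $t\ge1$, there is an explicit availability distribution on $m=\frac23tN^{25}$ actions with the following properties.
\begin{enumerate}
\item[(i)] Availability is generated from independent fair bits, and that of each action is the parity of at most four of them, or its complement.
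\item[(ii)] Any $t$ actions are available independently, each with probability $1/2$.
\item[(iii)] Backups take polynomial time, and any SAS-MDP with rational data and this distribution at each state can be solved in polynomial time.
\item[(iv)] Every sound program that detects loss, and so every exact program, has size at least $2^{(m/t)^{1/25}}$.
\end{enumerate}
\end{theorem}

Taking $t=1$ gives the bound $2^{m^{1/25}}$. Taking $t=(\frac23N^{25})^{99}$ makes any $m^{0.99}$ actions independent and gives the bound $2^{m^{1/2500}}$.

\begin{proof}
Let $\Phi$ be the Tseitin system, so that $|B_\Phi|=\nu K^3=\frac23N^{25}$. Split each $k\in B_\Phi$ into actions $(k,1),\dots,(k,t)$. Let $\xi_{k,0}=\ind[k\in A(y)]$ and $\xi_{k,t}=0$, and let $\xi_{k,1},\dots,\xi_{k,t-1}$ be fresh fair bits. Action $(k,i)$ is available if $\xi_{k,i-1}\ne\xi_{k,i}$. If $k\in A(y)$, then some $(k,i)$ is available. Hence $X(a)\times[t]$ always contains an available action.

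(i) The bit $\xi_{k,0}$ is a parity of three entries of $y$, possibly complemented.

(ii) It suffices to show that the parity of any nonempty set of at most $t$ availability bits is unbiased. If the set contains some but not all copies of some $k$, then a fresh bit occurs exactly once in the parity. Otherwise the set consists of all copies of one $k$, and the parity is the unbiased bit $\xi_{k,0}$.

(iii) Sort the actions by decreasing $Q$. The event that the first $i$ are unavailable is a linear system over $\mathbb F_2$, so Gaussian elimination gives its probability $\pi_i$. Then $L(Q)=\sum_i(\pi_{i-1}-\pi_i)Q_{(i)}$. This also finds the most violated decision-list constraint, so the ellipsoid method solves~\eqref{eq:bellman} as in~\cite{sas}.

(iv) For each address $a$, fix a decision list that ranks $X(a)\times[t]$ first. Let $x(a)$ be the vector of probabilities with which it executes each action. This vector is supported on $X(a)\times[t]$.

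Take a sound program of size $R$ that detects loss, and write its inequalities as $s_j(v,Q,\zeta)\ge0$. Every point satisfies $v\ge L(Q)\ge x(a)\cdot Q$. By the affine form of Farkas' lemma, there are $g_0(a),\dots,g_R(a)\ge0$ such that
\begin{equation}
\label{eq:farkas}
v-x(a)\cdot Q=g_0(a)+\sum_{j=1}^Rg_j(a)\,s_j(v,Q,\zeta)
\end{equation}
at every point of the program.

Given $y$, let $Q$ equal $-1$ on $A(y)\times\{1\}$ and $0$ elsewhere. This set is the available set when the array is $y$ and all fresh bits are zero, so $L(Q)<0$. The program therefore has a point with this $Q$ and $v=-\varepsilon<0$. At that point, \eqref{eq:farkas} has the form~\eqref{eq:identity}, with $x_k=x_{(k,1)}$, $\lambda_k=1$ and $R+1$ nonnegative functions. Lemma~\ref{lem:tseitin} lets us take $w=\Omega(N)$ in Theorem~\ref{thm:lifting}. Hence
\[
R\ge N^{4w}/2-N^{25}-1\ge2^N\ge2^{(m/t)^{1/25}}
\]
for large $N$.
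\end{proof}

For exact programs, the bound does not depend on some sets having probability zero. Keep the decision lists and the vectors $Q$ used in the proof, and vary the distribution. The matrix with entries $L(Q)-x(a)\cdot Q$ varies continuously, and the matrices of nonnegative rank at most $R+1$ form a closed set. So the bound holds in some neighborhood of our distribution, which includes distributions of full support on the nonempty sets. We do not estimate its radius.

Theorem~\ref{thm:lifting} also has a consequence outside planning. A \emph{monotone LP} for a Boolean function $F$ is a system $G\zeta\le b+Mx$ with $M\ge0$ entrywise, which for $x\in\{0,1\}^m$ is feasible exactly when $F(x)=1$. Its size is its number of rows. For the Tseitin system, let $F(x)=1$ if the subset of $B_\Phi$ indicated by $x$ meets every $A(y)$. This says that a system of parity equations is inconsistent, so $F$ is monotone and computable in polynomial time.

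\begin{corollary}
For large $N$, every monotone LP for $F$ has size at least $2^{m^{1/25}}$, where $m=|B_\Phi|$.
\end{corollary}

\begin{proof}
Let $x(a)$ indicate $X(a)$. Choose a feasible $\zeta(a)$ and put $g(a)=b+Mx(a)-G\zeta(a)\ge0$. Given $y$, let $\bar x$ indicate the complement of $A(y)$, so that $F(\bar x)=0$. Farkas' lemma gives $u\ge0$ with $u^\top G=0$ and $u^\top(b+M\bar x)=-\varepsilon<0$. With $\lambda=M^\top u\ge0$,
\[
\sum_{k\in A(y)}\lambda_kx_k(a)=\varepsilon+u^\top g(a)+\sum_{k\notin A(y)}\lambda_k\bigl(1-x_k(a)\bigr).
\]
If the LP has $R$ rows, this is~\eqref{eq:identity} with $R+m$ nonnegative functions. So $R+2m\ge N^{4w}/2$, with $w=\Omega(N)$ as before.
\end{proof}

\section{Lifting Without a Margin}
\label{sec:lifting}

To prove Theorem~\ref{thm:lifting}, we find an array $y$ and a linear functional that vanishes on the left side of~\eqref{eq:identity} and is positive on the right. Since $\varepsilon$ is uncontrolled, the functional can tolerate no additive error. We obtain it by reweighting the addresses twice. The first reweighting splits every $g_j$ into well-spread pieces with no remainder. The second makes the high-degree Fourier coefficients of those pieces exactly zero.

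In this section, $\E f$, $\|f\|_2$ and the density of a set all refer to the uniform distribution on $\Omega$. We write $y_T(a)=\prod_{i\in T}y_{i,a_i}$.

\subsection{Spread Functions}

Let $\alpha\in[K]^I$. A function $f:\Omega\to\R_{\ge0}$ is \emph{$\alpha$-spread} if it vanishes outside $[\alpha]$ and
\[
\max f\le K^w\,\E f,\qquad
\E[f\ind_{[\beta]}]\le K^{-|J|/2}\,\E f
\quad\text{for all }J\subseteq[N]\setminus I,\ \beta\in[K]^J .
\]
These conditions are linear, so the $\alpha$-spread functions form a polyhedral cone $\calC_\alpha$. Let $\calC$ be the sum of these cones over all $\alpha$ of width at most $w$. We write $\calC_\emptyset$ for the cone of the empty partial address.

\begin{lemma}
\label{lem:dense}
Every set $Z\subseteq\Omega$ of density at least $K^{-w/2}$ contains the support of a nonzero member of $\calC$. If $Z$ has density at least $1/2$, then $\ind_Z\in\calC_\emptyset$.
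\end{lemma}

\begin{proof}
Choose $I$ and $\alpha\in[K]^I$ to maximize $K^{|I|/2}\,\E\ind_{Z\cap[\alpha]}$, and let $f=\ind_{Z\cap[\alpha]}$. The maximum is at least $K^{-w/2}$, by taking $I=\emptyset$. It is at most $K^{-|I|/2}$, since $[\alpha]$ has density $K^{-|I|}$. Hence $|I|\le w$ and $\E f\ge K^{-w}$, which is the first condition. Comparing $\alpha$ with its extension by $\beta$ gives the second.

For the last claim, note that $1\le K^w/2$, and that $K^{-|J|}\le K^{-|J|/2}/2$ for $J\ne\emptyset$.
\end{proof}

For a typical array, a spread function has small Fourier coefficients outside its fixed coordinates.

\begin{lemma}
\label{lem:flat}
If $f$ is $\alpha$-spread with $\alpha\in[K]^I$, then with probability at least $1-2^{-N^{3/2}}$ over $y$,
\begin{equation}
\label{eq:flat}
\sum_{\emptyset\ne T\subseteq[N]\setminus I}\bigl|\E[fy_T]\bigr|\le\tfrac12\,\E f .
\end{equation}
\end{lemma}

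\begin{proof}
We may assume that $\E f=1$. As a function of $y$,
\[
\E[fy_T]=\sum_{\beta\in[K]^T}\E[f\ind_{[\beta]}]\prod_{i\in T}y_{i,\beta_i}
\]
is a polynomial of degree $|T|$. Its coefficients are nonnegative, sum to one, and are at most $K^{-|T|/2}$. So its $L_2$ norm is at most $K^{-|T|/4}=N^{-2|T|}$.

By hypercontractivity~\cite[Thm.~9.21]{odonnell}, for $q\ge2$ the $L_q$ norm of a degree-$d$ polynomial in independent uniform signs is at most $(q-1)^{d/2}$ times its $L_2$ norm. With $q=N^{3/2}$, the term for $T$ thus has $L_q$ norm at most $N^{-5|T|/4}$. The sum in~\eqref{eq:flat} has $L_q$ norm at most
\[
(1+N^{-5/4})^N-1\le e^{1/8}-1<1/4,
\]
where we used $N\ge2^{12}$. Markov's inequality, applied to its $q$th power, finishes the proof.
\end{proof}

\subsection{Simultaneous Reweighting}

The functions $g_j$ may take values at many different scales, and each may have its own exceptional points. Even so, one weight function repairs all of them at once. The argument is a union bound in the dual, much as in the proof of the centerpoint theorem.

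\begin{lemma}
\label{lem:reweight}
If $g_1,\dots,g_R\ge0$ and $R\le K^{w/2}/2$, then there is a nonzero $\sigma\in\calC_\emptyset$ such that $\sigma g_j\in\calC$ for every $j$.
\end{lemma}

\begin{proof}
Consider the polyhedral cone
\[
\mathcal D=\{\sigma\in\calC_\emptyset:\sigma g_j\in\calC\text{ for all }j\}.
\]
By Farkas' lemma, its dual cone consists of the functions $\varphi_0+\sum_jg_j\varphi_j$ with $\varphi_0\in\calC_\emptyset^*$ and $\varphi_1,\dots,\varphi_R\in\calC^*$. If $\mathcal D=\{0\}$, the dual cone contains every function. In particular, there is such a representation
\[
-1=\varphi_0+\sum_{j=1}^Rg_j\varphi_j .
\]
Since $g_j\ge0$, at each address at least one of $\varphi_0,\dots,\varphi_R$ is negative.

A member of $\calC^*$ cannot be negative on the whole support of a nonzero member of $\calC$. By Lemma~\ref{lem:dense}, each $\varphi_j$ with $j\ge1$ is therefore negative on a set of density less than $K^{-w/2}$. In the same way, $\varphi_0$ is negative on a set of density less than $1/2$. These densities sum to less than one, a contradiction.
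\end{proof}

\subsection{Exact Truncation}

The second reweighting depends on $y$ and may take negative values, but it is very close to one.

\begin{lemma}
\label{lem:truncate}
Let $\calV$ be a linear space of functions on $\Omega$, and let $1\le d\le N$. There are functions $\omega_y:\Omega\to\R$ such that
\[
\E[\omega_yfy_T]=0\qquad\text{for all $y$, all $f\in\calV$ and all $|T|\ge d$,}
\]
and $\E_y\|\omega_y-1\|_2^2\le(N/K)^d\dim\calV$.
\end{lemma}

\begin{proof}
Let $\calW$ be spanned by the products $fh$, where $f\in\calV$ and $h$ ignores at least $d$ of the $N$ coordinates of the address. This space does not depend on $y$, and
\[
\dim\calW\le\binom Nd K^{N-d}\dim\calV .
\]
Let $\Pi$ be the orthogonal projection onto $\calW$. Write $\chi=y_{[N]}$, so that $\chi^2=1$, and define
\[
\omega_y=\chi\cdot(\chi-\Pi\chi)=1-\chi\cdot\Pi\chi .
\]
If $|T|\ge d$, then $\chi y_T=y_{[N]\setminus T}$ ignores at least $d$ coordinates. So $f\chi y_T$ lies in $\calW$ and is orthogonal to $\chi-\Pi\chi$. This is the first claim.

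For the second, note that $\E_y[\chi(a)\chi(a')]=\ind[a=a']$. It follows that
\[
\E_y\|\omega_y-1\|_2^2=\E_y\|\Pi\chi\|_2^2=\frac{\operatorname{tr}\Pi}{K^N}
=\frac{\dim\calW}{K^N}\le(N/K)^d\dim\calV. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lifting}}

Suppose that $R+|B_\Phi|<N^{4w}/2=K^{w/2}/2$. Take $\sigma$ from Lemma~\ref{lem:reweight}, and write
\[
\sigma g_j=\sum_\alpha f_{j,\alpha},\qquad f_{j,\alpha}\in\calC_\alpha,
\]
where $\alpha$ ranges over the partial addresses of width at most $w$. There are at most $(NK+1)^w\le N^{10w}$ of these. Call $\sigma$ and the functions $f_{j,\alpha}$ the \emph{pieces}. Let $\calV$ be spanned by the pieces and the functions $\sigma x_k$. The number of these generators is at most
\[
1+RN^{10w}+|B_\Phi|\le N^{14w}.
\]
Nothing chosen so far depends on $y$.

\paragraph{Choosing the array.}
Apply Lemma~\ref{lem:truncate} with $d=5w$. It gives
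\[
\E_y\|\omega_y-1\|_2^2\le N^{-35w}N^{14w}=N^{-21w},
\]
so $\|\omega_y-1\|_2\le2N^{-21w/2}$ with probability at least $3/4$. By Lemma~\ref{lem:flat}, the probability that~\eqref{eq:flat} fails for some piece is at most $N^{3N}2^{-N^{3/2}}<1/4$. Fix a $y$ for which the norm bound holds and every piece satisfies~\eqref{eq:flat}. Define
\[
\hat f(T)=\E[\omega_yfy_T].
\]
For $f\in\calV$, these coefficients vanish when $|T|\ge d$.

Let $f$ be a piece, spread with respect to $\alpha\in[K]^I$. Since $\|f\|_2^2\le(\max f)\,\E f$, we have $\|f\|_2\le N^{4w}\,\E f$. There are at most $N^{5w}$ sets of size less than $d$, so Cauchy--Schwarz gives
\[
\sum_{|T|<d}\bigl|\hat f(T)-\E[fy_T]\bigr|
\le N^{5w}\cdot2N^{-21w/2}\cdot N^{4w}\,\E f\le\tfrac14\,\E f .
\]
Together with~\eqref{eq:flat}, this yields
\begin{equation}
\label{eq:dominant}
\hat f(\emptyset)-\sum_{\emptyset\ne T\subseteq[N]\setminus I}|\hat f(T)|\ \ge\ \tfrac14\,\E f .
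\end{equation}

\paragraph{The functional.}
For $f\in\calV$, the polynomial $\sum_T\hat f(T)z_T$ has degree less than $d$. So we can define a linear functional on $\calV$ by
\[
\ell(f)=\pE\sum_T\hat f(T)z_T .
\]
Suppose that $f\in\calV$ vanishes outside $[\alpha]$, where $\alpha\in[K]^I$ and $|I|\le w$. For $i\in I$, the factor $y_{i,a_i}$ is constant on the support of $f$. Therefore
\[
\sum_T\hat f(T)z_T=e_\alpha(z)\sum_{T\subseteq[N]\setminus I,\ |T|<d}\hat f(T)z_T,
\qquad e_\alpha(z)=\prod_{i\in I}(1+y_{i,\alpha_i}z_i).
\]
For each $T$ in this sum, $e_\alpha\cdot(1\pm z_T)$ is a nonnegative function of at most $6w$ variables. Hence $|\pE[e_\alpha z_T]|\le\pE e_\alpha$, and
\begin{equation}
\label{eq:ell}
\bigl|\ell(f)-\hat f(\emptyset)\,\pE e_\alpha\bigr|
\le\pE e_\alpha\sum_{\emptyset\ne T\subseteq[N]\setminus I}|\hat f(T)| .
\end{equation}
This has three consequences.
\begin{enumerate}
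\item By~\eqref{eq:dominant} and~\eqref{eq:ell}, every piece satisfies $\ell(f)\ge\frac14(\E f)\,\pE e_\alpha\ge0$. So $\ell(\sigma g_j)\ge0$ for all $j$.
\item For the piece $\sigma$ we have $e_\emptyset=1$. So $\ell(\sigma)\ge\frac14\E\sigma>0$.
\item If $k=(C,\alpha)\in A(y)$, then $0\le2^{-|I|}e_\alpha\le\ind[C\text{ is violated}]$, where $I$ is the set of variables of $C$. Thus $\pE e_\alpha=0$, and~\eqref{eq:ell} gives $\ell(\sigma x_k)=0$.
\end{enumerate}
Multiply the identity~\eqref{eq:identity} for this $y$ by $\sigma$, and apply $\ell$. We obtain
\[
0=\varepsilon\,\ell(\sigma)+\sum_ju_j\,\ell(\sigma g_j)>0,
\]
a contradiction. \qed

\section{Graphical Models of Availability}

A \emph{graphical availability model} on a graph $G$ has a variable with at most $q$ values at each vertex. Their joint distribution is proportional to a product of nonnegative potentials on the cliques of $G$. Potentials may take the value zero, so hard constraints are allowed. The availability of each action is a function of one variable, and some action is available with probability one. Bayes nets fit this definition through their moral graphs.

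\begin{theorem}
\label{thm:treewidth}
Let $G$ have $\nu$ vertices and treewidth $\tau\ge1$.
\begin{enumerate}
\item[(a)] Every model on $G$ with $q\ge2$ has an exact program of size $\nu^{O(\tau\log q)}m^2$.
\item[(b)] There are absolute constants $c,\tau_0>0$ with the following property. If $\tau\ge\tau_0$, then some model on $G$ with $q=4$ and $m\le\nu$ has polynomial-time backups, while each of its exact programs has size at least $2^{\tau^c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The graph has a path decomposition with bags of size $O(\tau\log\nu)$~\cite{korach}. Each bag separates the earlier bags from the later ones, so the assignments to successive bags form a Markov chain. Attach each action to a bag containing its variable, and order the actions by their bags. The distribution then has memory $q^{O(\tau\log\nu)}$, and Theorem~\ref{thm:upper} applies.

(b) Take the distribution of Theorem~\ref{thm:main} with $t=1$. Writing the hidden array as a vector $\theta\in\mathbb F_2^{NK}$, the availability vector is $H\theta+b$ for a fixed matrix $H$ and vector $b$ over $\mathbb F_2$. We realize it on a grid with $m$ rows and $NK$ columns. The variable at position $(k,j)$ is a pair of bits $(\theta_{k,j},s_{k,j})$. Vertical edges enforce $\theta_{k,j}=\theta_{k+1,j}$. Horizontal edges, together with vertex potentials in the first column, enforce
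\[
s_{k,j}=s_{k,j-1}+H_{k,j}\theta_{k,j},\qquad s_{k,0}=b_k .
\]
Action $k$ is available if $s_{k,NK}=1$. The valid configurations correspond one-to-one to the vectors $\theta$, so $0/1$ potentials give the required distribution.

A graph of treewidth $\tau$ has a square grid minor of side $\tau^{\Omega(1)}$~\cite{chekuri}. To move the model onto $G$, enforce equality within each branch set. Place each grid potential on a corresponding edge or vertex, and make all other potentials constant. Our grid has side at most $N^{25}$, so we may take $N=\tau^{\Omega(1)}$.
\end{proof}

A minor-closed family of unbounded treewidth contains every grid, and the $g\times g$ grid has treewidth $g$. Theorem~\ref{thm:treewidth} therefore gives a dichotomy.

\begin{corollary}
Fix $q\ge4$ and a minor-closed family of graphs. The graphical availability models on this family have exact programs of size polynomial in the numbers of variables and actions if and only if the family has bounded treewidth.
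\end{corollary}

\section{Concluding Remarks}

SAS-MDPs with independent availability have polynomial-size LPs, as do those whose availability can be generated with little memory. Decision-list optimality and efficient inference together do not guarantee this. For the parity models of Theorem~\ref{thm:main}, the ellipsoid method solves the planning problem in polynomial time, but no polynomial-size LP is exact for all rewards. The losses that such an LP misses are exponentially rare, which is why sampling remains effective when additive accuracy is enough.

We have not optimized the exponent $1/25$, and our proof does not reach $2^{\Omega(m)}$. Nor does it cover semidefinite programs, since Lemma~\ref{lem:reweight} treats the inequalities one at a time. On the positive side, it would be useful to know whether treewidth $\tau$ permits exact programs of size $q^{O(\tau)}\mathrm{poly}(\nu,m)$, which would match the cost of inference.

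\end{document}
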